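\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\X}{\mathfrak X}
\newcommand{\per}{\mathrm{Per}}
\newcommand{\pin}{\mathrm{Per}^{\mathrm{in}}}
\newcommand{\sbv}{\mathrm{SBV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\divs}{div}
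\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Part #1: #2.}\par\smallskip}

\title{Which shapes are optimal for a functional with a boundary integral?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the energy of the $p$-Laplacian with a source $f$, a volume cost and a Robin boundary term of order $q$, and we ask which sets are optimal for some $f\in L^r$, $1\le r<q$. We prove that such a set has finite \emph{inner} fractional perimeter of order $r/q$. For $r=1$ this condition is also sufficient among open sets whose slits have finite area. An open set with an exterior density estimate is optimal for some $f\in L^r$ if and only if its usual fractional perimeter of order $r/q$ is finite. In particular, the von Koch snowflake is an optimal shape for the linear Robin problem, while some open sets are not optimal for any integrable source.
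\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Fix a bounded Lipschitz open set $D\subset\R^d$, $d\ge2$, two exponents $p,q>1$ and a constant $\beta>0$. A source $f$ defines, on the Lipschitz open subsets of $D$, the shape functional
$$\cJ_f(\Om):=\inf\left\{\int_\Om\big(|\nabla u|^p-fu+1\big)\,dx+\beta\int_{\partial\Om}|u|^q\,d\Hd\ :\ u\in W^{1,p}(\Om),\ fu\in L^1\right\}.$$
This is the model case of the class studied by Buttazzo and Maiale in \cite{BM}. We consider the corresponding \emph{inverse problem}.

\begin{quote}
{\bf Problem.} Given $r\ge1$, find the sets $\Om\subset D$ which are optimal for at least one source $f\in L^r(D)$.
\end{quote}

\noindent The main example is $p=q=2$, where the state equation is
$$-2\Delta u=f\ \text{ in }\Om,\qquad \partial_\nu u+\beta u=0\ \text{ on }\partial\Om.$$
Optimality is meant in the relaxed sense of \cite{BG,BM}: an optimal shape is a set $\{u\ne0\}$, where $u$ minimizes the associated free discontinuity functional. The set is considered up to Lebesgue null sets, and $u$ may have cracks inside it.

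Earlier work goes from the data to the shape and produces sets of finite perimeter. This was done in \cite{BL,BG,CK} for a prescribed Dirichlet datum, in \cite{BM} for bounded nonnegative sources, and in \cite{ACNT} for a fixed body heated by a positive source in $L^r$, $r>d$.

The inverse problem has been solved for two related functionals. Barozzi, Gonzalez and Tamanini \cite{BGT} proved that every set of finite perimeter minimizes a prescribed mean curvature functional with an $L^1$ datum. Buttazzo and Shrivastava \cite{BS} proved that, with Dirichlet conditions and no volume cost, every $p$-quasi open set is optimal for some $f\in L^1\cap W^{-1,p'}$. In \cite[Section 6, Question 3]{BM} a similar behavior is expected for $\cJ_f$. We are not aware of any attempt to determine the class of sets which actually occur.

It turns out that this class does not contain all open sets, but does contain sets with fractal boundary. Our criteria do not involve $p$. They are expressed by the quantity
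\begin{equation}\label{pin}
\pin_\alpha(\Om):=\inf\Big\{\sum_i\per(E_i)^{\alpha}|E_i|^{1-\alpha}\ :\ E_i\subset\Om,\ \Big|\Om\setminus\bigcup_iE_i\Big|=0\Big\},\qquad\alpha=\frac rq,
\end{equation}
where the families $(E_i)$ are at most countable. We call it the \emph{inner $\alpha$-perimeter} of $\Om$. The results are stated in Section \ref{sec:results}, and are obtained in the following steps.
\begin{enumerate}
\item Every optimal shape for a source in $L^r$, $1\le r<q$, has finite inner $(r/q)$-perimeter (Theorem \ref{thm.nec}).

\item Around a smooth hypersurface we build a layered state which minimizes the energy in a thin shell \emph{without any boundary condition}, and which has different constant values on the two sides of the shell (Lemma \ref{lem.shell}). This is the main point of the paper. Since no boundary condition is involved, infinitely many shells can be assembled into a global minimizer.

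\item By filling the Whitney cubes of an open set $\Om$ with shells, we make $\Om$ the unique optimal shape for a source which is as summable as $\dist(\cdot,\partial\Om)^{-1/q}$ (Theorem \ref{thm.open}). This solves the Problem for $1\le r<q$ among open sets with an exterior density estimate (Corollary \ref{cor.thick}).

\item For $r=1$ a different arrangement of the shells shows that the condition in (1) is sufficient for every open set whose slits have finite area. Among all measurable sets, the same condition characterizes the limits of optimal shapes with sources bounded in $L^1$ (Theorem \ref{thm.L1}).
\end{enumerate}
The cases which we do not settle are listed in Section \ref{sec:open}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and main results}

We write $g(s)=\beta|s|^q$ and $p'=p/(p-1)$. The symbols $\chi_E$, $\per(E)$ and $\partial^*E$ denote the characteristic function, the perimeter and the essential boundary of $E$. A \emph{smooth set} is a bounded open set of class $C^\infty$. The positive constants $c,C$ depend only on $d,p,q,\beta,r$ and $D$. For the facts on functions of bounded variation used below we refer to \cite{AFP}.

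\subsection{The free discontinuity functional}
Let $\phi_m(s)=\sign(s)\min\{(|s|-1/m)_+,m\}$. Following \cite{BM}, we work in the space $\X_D$ of measurable functions $u:\R^d\to\R$ which vanish outside $D$ and satisfy $\phi_m(u)\in\sbv(\R^d)$ for all $m\ge1$. Such a function has an approximate gradient $\nabla u$, approximate upper and lower limits $u^\pm$, and a countably rectifiable jump set $J_u=\{u^-<u^+\}$. For a Borel set $A$ we put
$$\cE(u;A):=\int_A|\nabla u|^p\,dx+\int_{J_u\cap A}\big[g(u^+)+g(u^-)\big]\,d\Hd .$$
Given a measurable $f:D\to\R$, we call $u\in\X_D$ \emph{admissible} if $fu\in L^1(D)$, and then we set
$$\cF_f(u):=\cE(u;\R^d)-\int_Dfu\,dx+|\{u\ne0\}|.$$

\begin{definition}
A measurable set $\Om\subset D$ is \emph{optimal} for $f$ if $\Om=\{u\ne0\}$, up to a null set, for some minimizer $u$ of $\cF_f$ among the admissible functions. We say that $f$ \emph{selects} $\Om$ if, in addition,
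\begin{equation}\label{select}
\cF_f(v)\ge\cF_f(u)+\big|\Om\,\triangle\,\{v\ne0\}\big|\qquad\text{for every admissible }v.
\end{equation}
\end{definition}

A selected set is thus the only optimal one.

\subsection{Fractional perimeters}
For $0<\alpha<1$ the usual fractional perimeter (see \cite{V,L}) is
$$\per_\alpha(\Om):=\int_\Om\int_{\R^d\setminus\Om}\frac{dy\,dx}{|x-y|^{d+\alpha}}.$$
Integrating the bound $|E\setminus(E+h)|\le\min\{|h|\per(E),|E|\}$ against $|h|^{-d-\alpha}$ gives the classical inequality $\per_\alpha(E)\le C_\alpha\per(E)^\alpha|E|^{1-\alpha}$. Moreover $\per_\alpha(\Om)\le\sum_i\per_\alpha(E_i)$ for every family as in \eqref{pin}. Hence
\begin{equation}\label{compare}
\per_\alpha(\Om)\le C_\alpha\,\pin_\alpha(\Om).
\end{equation}
There is no reverse inequality, as Example \ref{ex.cheese} will show. For $\alpha=1/q$ we need an equivalent form of \eqref{pin}.

\begin{lemma}\label{lem.F}
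Let $\Om\subset D$ be measurable. There are sets $F_k\subset\Om$ such that
\begin{equation}\label{Fk}
|\Om|+\sum_{k\ge0}\Big(2^{-k(q-1)}\per(F_k)+2^k|\Om\setminus F_k|\Big)\le C\,\pin_{1/q}(\Om).
\end{equation}
Conversely, if the left-hand side is finite for some $F_k\subset\Om$, then $\pin_{1/q}(\Om)<\infty$.
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. Take an almost optimal family in \eqref{pin}, with $|E_i|>0$, and put $\tau_i=(|E_i|/\per(E_i))^{1/q}$. Then $\tau_i\le C$ by the isoperimetric inequality, and
$$\per(E_i)^{1/q}|E_i|^{1-1/q}=\tau_i^{q-1}\per(E_i)=|E_i|/\tau_i.$$
Let $F_k$ be the union of the $E_i$ with $\tau_i\ge2^{-k}$. Then \eqref{Fk} follows from the subadditivity of perimeter and volume, by summing first in $k$.

Conversely, take $E_0=F_0$ and $E_k=F_k\setminus F_{k-1}$, and use
$\per(E_k)^{1/q}|E_k|^{1-1/q}\le2^{-k(q-1)}\per(E_k)+2^k|E_k|$.
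\end{proof}

\subsection{Main results}\label{sec:results}
The necessary condition holds with no assumption on the set or on the sign of the source.

\begin{theorem}\label{thm.nec}
Let $1\le r<q$ and let $\Om$ be optimal for $f\in L^r(D)$. Then
$$\pin_{r/q}(\Om)\le C\int_\Om\big(|f|+|f|^r\big)\,dx.$$
\end{theorem}

In the opposite direction, the summability of the source is the only obstruction for open sets.

\begin{theorem}\label{thm.open}
Every open set $\Om\subset D$ is selected by a measurable source $f$ such that
$$\int_D|f|^r\,dx\le C\int_\Om\dist(x,\partial\Om)^{-r/q}\,dx\qquad\text{for every }1\le r<q.$$
\end{theorem}

\begin{corollary}\label{cor.thick}
Let $\Om\subset D$ be open, and assume that for some $\gamma>0$
\begin{equation}\label{thick}
|B_\rho(x)\setminus\Om|\ge\gamma\rho^d\qquad\text{for all }x\in\partial\Om,\ \rho>0.
\end{equation}
For $1\le r<q$ the following are equivalent:
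\begin{enumerate}
\item[(a)] $\Om$ is optimal for some $f\in L^r(D)$;
\item[(b)] $\per_{r/q}(\Om)<\infty$;
\item[(c)] $\int_\Om\dist(x,\partial\Om)^{-r/q}\,dx<\infty$;
\item[(d)] $\Om$ is selected by some $f\in L^r(D)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm.nec} and \eqref{compare} show that (a) implies (b). Let $x\in\Om$, and apply \eqref{thick} at a boundary point nearest to $x$, with $\rho=\dist(x,\partial\Om)$. We get $\int_{\R^d\setminus\Om}|x-y|^{-d-\alpha}dy\ge2^{-d-\alpha}\gamma\rho^{-\alpha}$, so (b) implies (c). By Theorem \ref{thm.open}, (c) implies (d), which is stronger than (a).
\end{proof}

\begin{example}
The von Koch snowflake satisfies \eqref{thick}, and its points within distance $\rho$ of the boundary cover an area comparable to $\rho^{2-\log_34}$ (compare \cite{L}). Hence, for $1\le r<q$, it is optimal for some $f\in L^r$ if and only if
$$r<q\,(2-\log_34).$$
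For the linear Robin problem the threshold is $1.476\ldots$ If $q\le(2-\log_34)^{-1}$, the snowflake is not optimal for any integrable source.
\end{example}

For integrable sources we can dispense with \eqref{thick}. The \emph{slit set} $S_\Om$ of an open set $\Om$ consists of the points of $\partial\Om$ at which $\Om$ has Lebesgue density one.

\begin{theorem}\label{thm.L1}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\Om\subset D$ be open, with $\Hd(S_\Om)<\infty$. Then $\Om$ is optimal for some $f\in L^1(D)$ if and only if $\pin_{1/q}(\Om)<\infty$. In this case it is selected by a source with
$$\|f\|_{L^1}\le C\big(\pin_{1/q}(\Om)+\Hd(S_\Om)\big).$$
\item[(ii)] Let $\Om\subset D$ be measurable. Then $\pin_{1/q}(\Om)<\infty$ if and only if there are sets $\Om_m$, optimal for sources $f_m$, such that $|\Om_m\triangle\Om|\to0$ and $\sup_m\|f_m\|_{L^1}<\infty$.
\end{enumerate}
\end{theorem}

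In particular, for an open set without slits, the infimum of the $L^1$ norms of the sources which make it optimal lies between $c\,\pin_{1/q}(\Om)$ and $C\,\pin_{1/q}(\Om)$.

\begin{example}\label{ex.cheese}
We construct an open set with $\per_\alpha(\Om)<\infty$ for all $\alpha<1$ which is not optimal for any $f\in L^1$, whatever $p$ and $q$ are.

For large $m$ take disjoint open cubes $Q_m\subset D$ of side $2^{-m}$. Divide $Q_m$ into cubes of side $\lambda_m$, and remove from each of them the concentric closed ball of radius $\rho_m$, where $\rho_m^{d-1}=2^{m^2}\lambda_m^d$. Choose $\lambda_m$ so small that $\rho_m\le\min\{\lambda_m/4,2^{-m^3}\}$. Let $\Om$ be the union of the perforated cubes $Q_m$. By subadditivity and scaling,
$$\per_\alpha(\Om)\le C_\alpha\sum_m\big(2^{-m(d-\alpha)}+2^{m^2}\rho_m^{1-\alpha}\big)<\infty.$$
If $E\subset\Om$, the relative isoperimetric inequality in the small cubes gives $\per(E)\ge c\,2^{m^2}|E\cap Q_m|$. Therefore $\pin_\alpha(\Om)\ge c^\alpha2^{\alpha m^2}|\Om\cap Q_m|$ for every $m$. So $\pin_\alpha(\Om)=\infty$ for all $\alpha>0$, and Theorem \ref{thm.nec} applies.
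\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm.nec}: the inner perimeter is finite}

We use two known competitors. The first lowers $|u|$ by a constant, as in the proofs of finite perimeter for Dirichlet problems \cite{B,BS}. The second removes a sublevel set of $|u|$, as in the nondegeneracy estimates for thermal insulation \cite{CK}.

\begin{proof}[Proof of Theorem \ref{thm.nec}]
Let $u$ be a minimizer with $\Om=\{u\ne0\}$. Its energy is finite, because $\cF_f(u)\le\cF_f(0)=0$. For $t>0$ set
\begin{gather*}
m(t):=\int_{\{0<|u|\le t\}}\big(|\nabla u|^p+1\big)\,dx+\sum_\pm\int_{J_u\cap\{|u^\pm|\le t\}}g(u^\pm)\,d\Hd,\\
h(t):=\Hd\big(\partial^*\{|u|>t\}\setminus J_u\big).
\end{gather*}
Fix $t_0\in(0,1]$ with $4\beta t_0^{q-1}\le2^{-r-1}$, and let $t_k=2^{-k}t_0$.

\proofpart{1}{The comparison inequalities}
We compare $u$ with $\sign(u)(|u|-t_0)_+$. Since $g(s)-g((|s|-t_0)_+)\ge g(|s|\wedge t_0)$, we obtain
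\begin{equation}\label{top}
m(t_0)+g(t_0)\sum_\pm\Hd\big(J_u\cap\{|u^\pm|>t_0\}\big)\le t_0\int_\Om|f|\,dx.
\end{equation}
For a.e.\ $t>0$ the function $u\chi_{\{|u|>t\}}$ is admissible, and its traces on $J_u$ are $u^\pm\chi_{\{|u^\pm|>t\}}$. Outside $J_u$ it jumps only on $\partial^*\{|u|>t\}$, between $0$ and $\pm t$. Hence
\begin{equation}\label{cut}
m(t)\le g(t)h(t)+\int_{\{0<|u|\le t\}}|fu|\,dx\qquad\text{for a.e. }t>0.
\end{equation}

\proofpart{2}{Summation over the levels}
By the coarea formula,
$$\int_0^{t_k}h(t)\,dt=\int_{\{0<|u|\le t_k\}}|\nabla u|\,dx\le m(t_k).$$
So there is $\tau_k\in(t_{k+1},t_k)$ at which \eqref{cut} holds and
\begin{equation}\label{tau}
h(\tau_k)\le2m(t_k)/t_k.
\end{equation}
In \eqref{cut}, the set $\{|fu|\le1/2\}$ contributes at most $m(t)/2$ to the integral. Therefore
$$m(t_{k+1})\le m(\tau_k)\le4\beta t_k^{q-1}m(t_k)+2y_k,\qquad y_k:=\int_{\{|u|\le t_k,\ |fu|>1/2\}}|fu|\,dx.$$
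The numbers $x_k=t_k^{-r}m(t_k)$ thus satisfy $x_{k+1}\le x_k/2+2^{r+1}t_k^{-r}y_k$. Moreover,
$$\sum_kt_k^{-r}y_k\le2\int_{\{|fu|>1/2\}}|f||u|^{1-r}\,dx\le2^r\int_\Om|f|^r\,dx.$$
Using \eqref{top} to bound $x_0$, we conclude that
\begin{equation}\label{sumx}
\sum_{k\ge0}x_k\le C\int_\Om\big(|f|+|f|^r\big)\,dx.
\end{equation}

\proofpart{3}{The decomposition of $\Om$}
The sets $E_{-1}=\{|u|>\tau_0\}$ and $E_k=\{\tau_{k+1}<|u|\le\tau_k\}$, $k\ge0$, partition $\Om$. Let $k\ge0$. At $\Hd$-a.e.\ point of $\partial^*E_k\cap J_u$, one of the numbers $|u^\pm|$ lies in $[\tau_{k+1},\tau_k]$. By \eqref{tau}, and because $t_k\le1$,
$$\per(E_k)\le h(\tau_k)+h(\tau_{k+1})+\frac{m(t_k)}{g(t_{k+2})}\le Ct_k^{-q}m(t_k).$$
Since $|E_k|\le m(t_k)$, it follows that $\per(E_k)^{r/q}|E_k|^{1-r/q}\le Cx_k$. In the same way, \eqref{top} and \eqref{tau} give $\per(E_{-1})\le C\int_\Om|f|$, and $|E_{-1}|\le C\per(E_{-1})$ by the isoperimetric inequality. The theorem now follows from \eqref{sumx}.
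\end{proof}

\begin{remark}
By \eqref{tau} and \eqref{sumx} we have $h(\tau_k)\to0$, and so $\per(\Om)\le\Hd(J_u)$ by lower semicontinuity. A shape of infinite perimeter can therefore be produced by an integrable source only through a jump set of infinite measure, like the one built in the next section.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm.open}: every open set is selected}

The construction depends on a small number $\eps>0$, and we put $\theta=1-\eps$. In Sections \ref{sec:shell} and \ref{sec:cell} all constants, including those in the symbols $O(\cdot)$, depend only on $d,p,q,\beta$ and not on $\eps$. After that, $\eps$ is fixed.

\subsection{Minimizers in a shell}\label{sec:shell}
Let $n$ be the odd number in $\{d,d+1\}$, and let $N=2n+2$.

\begin{definition}
Let $V$ be a smooth set with outer normal $\nu$ and principal curvatures $\kappa_i$, and let $0<t\le1$. The set $\Sigma=\{0<\dist(\cdot,V)<Nw\}$ is a \emph{shell around $V$ of amplitude $t$ and step $w$} if the map $(y,\delta)\mapsto y+\delta\nu(y)$ is a diffeomorphism of $\partial V\times[0,Nw]$ onto $\overline\Sigma$, and
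$$w\le\eps t^q,\qquad w|\kappa_i|\le\eps\quad(i=1,\dots,d-1).$$
\end{definition}

We use $(y,\delta)$ as coordinates in $\Sigma$, extend $\nu$ as $\nabla\delta$, and denote $\partial_\delta$ by a prime. The Jacobian is $\omega(y,\delta)=\prod_i(1+\delta\kappa_i(y))$. It satisfies $\omega=1+O(\eps)$ and $w\omega'=O(\eps)$, and $\divs(b\nu)=(\omega b)'/\omega$ for every Lipschitz function $b$.

The \emph{walls} $\{\delta=\delta_j\}$, where $\delta_j=(2j+1)w$ and $j=0,\dots,n$, cut $\Sigma$ into layers $L_0,\dots,L_{n+1}$, numbered starting from $V$. We set
$$e:=(-1)^j\ \text{ on }L_j,\qquad z(\delta):=-\frac1w\int_0^\delta e.$$
Then $|z|\le1$, $z(\delta_j)=(-1)^{j+1}$ and $z(0)=z(Nw)=0$. Since $n$ is odd, $e=1$ on both end layers.

\begin{lemma}\label{lem.shell}
If $\eps$ is small enough, on every shell $\Sigma$ there are functions $u$ and $f$ with the following properties.
\begin{enumerate}
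\item[(i)] The function $u$ is $C^1$ up to the boundary of each layer, with $u=t$ for $\delta=0$ and $u=\theta t$ for $\delta=Nw$. Moreover $t/2\le|u|\le2t$ and $|f|\le Ct^{q-1}/w$.
\item[(ii)] For every $v\in\sbv(\R^d)\cap L^\infty(\R^d)$,
\begin{equation}\label{shellineq}
\cE(v;\Sigma)-\int_\Sigma fv\,dx\ge\cE(u;\Sigma)-\int_\Sigma fu\,dx+c\,R(v),
\end{equation}
where
$$R(v):=\int_{\Sigma\cap\{|v|\le t/2\}}\Big(|\nabla v|^p+\frac{t^q}w\Big)dx+\sum_\pm\int_{\Sigma\cap J_v}(1-|z|)\,g\big(|v^\pm|\wedge t\big)\,d\Hd.$$
\end{enumerate}
\end{lemma}

The proof uses a calibration in the sense of Alberti, Bouchitt\'e and Dal Maso \cite{ABD}, a method applied to Robin energies by Labourie and Milakis \cite{LM}. What is specific here is that the calibration must vanish on $\partial\Sigma$. This forces the total source to be zero, and we arrange for it to be zero along each normal segment.

\begin{proof}
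\proofpart{1}{The state}
We look for $u=e\,a(\delta)$, where $a>0$ solves in each layer
\begin{equation}\label{ode}
a'=e\,\sign(z)\Big(\frac{|z|\,g'(a)}p\Big)^{1/(p-1)},\qquad\text{that is,}\qquad p|u'|^{p-2}u'=z\,g'(a)=:\sigma.
\end{equation}
As long as $0<a\le2$ we have $|a'|\le C$. Since $w\le\eps t$, a solution with initial value $t(1+O(\eps))$ exists across a whole layer and varies there by $O(\eps t)$.

In $L_0$ we impose $a(0)=t$, and in $L_{n+1}$ we impose $a(Nw)=\theta t$. Let $a_0$ and $a_{n+1}$ be the values of these two solutions at $\delta_0$ and $\delta_n$. We define $a_1,\dots,a_n$ by
\begin{equation}\label{binom}
g'(a_j)-g'(a_{j+1})=\binom nj\eta\quad(j=0,\dots,n),\qquad\eta:=\frac{g'(a_0)-g'(a_{n+1})}{2^n}.
\end{equation}
These numbers lie between $a_0$ and $a_{n+1}$. For $1\le j\le n$ we solve \eqref{ode} in $L_j$ with $a(\delta_{j-1})=a_j$. The function $z$ is odd about the midpoint of $(\delta_{j-1},\delta_j)$, so $a$ is even about it and takes the value $a_j$ at $\delta_j$ too. Altogether,
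$$a=t(1+O(\eps)),\qquad\eta=O(\eps t^{q-1}).$$

\proofpart{2}{The source}
Inside the layers we define
\begin{equation}\label{fH}
H:=-\frac{(\omega z)'}\omega,\qquad f:=-\frac{(\omega\sigma)'}\omega=Hg'(a)-z\,g''(a)\,a'.
\end{equation}
From $wz'=-e$, $|a'|\le C$ and $w\le\eps t$ we get
\begin{equation}\label{size}
wH=e+O(\eps),\qquad wf=g'(t)\big(e+O(\eps)\big),
\end{equation}
which completes the proof of (i).

By \eqref{binom}, the jump of $\sigma$ at $\delta_j$ is $(-1)^j\binom nj\eta$. Hence the Lipschitz function $B:=-\omega^{-1}\int_0^\delta\omega f$ is given by
$$B(y,\delta)=\sigma(\delta)-\frac\eta{\omega(y,\delta)}\sum_{j\,:\,\delta_j<\delta}(-1)^j\binom nj\omega(y,\delta_j).$$
For $\delta=Nw$ the sum is a finite difference of order $n$ of the polynomial $\omega(y,\cdot)$. This polynomial has degree at most $d-1<n$, so the sum is zero. We have shown that
\begin{equation}\label{B}
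\divs(B\nu)=-f,\qquad B=0\ \text{ on }\partial\Sigma,\qquad|B|\le g'(t)(1+O(\eps)).
\end{equation}

\proofpart{3}{The calibration}
Put $\mu=q^{1/(q-1)}>1$ and $G(s)=\sign(s)g(s)$, and let $T$ be the truncation at the levels $\pm\mu t$. We define
$$A(x,s):=z\,G(Ts)+B\,(s-Ts).$$
Its derivative in $s$ is $A_s=z\,g'(|s|)$ for $|s|\le\mu t$, and $A_s=B$ otherwise. In particular $|A_s|\le C$. For small $\eps$ we have $|B|\le g'(\mu t)$, so the convexity of $g$ yields
\begin{equation}\label{Abound}
|A(x,s)|\le g(s)-(1-|z|)\,g(Ts).
\end{equation}

Let $v$ be as in (ii), with $\cE(v;\Sigma)<\infty$. The field $A(x,v(x))\nu$ has bounded variation in $\Sigma$ and zero trace on $\partial\Sigma$, because $z$ and $B$ vanish there. The integral of its divergence is therefore zero. By the chain rule and \eqref{B}, this reads
$$\int_\Sigma\big[A_s(x,v)\,\nu\cdot\nabla v-HG(Tv)-f(v-Tv)\big]dx+\int_{\Sigma\cap J_v}[A]\,\nu\cdot\nu_v\,d\Hd=0,$$
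where $[A]=A(x,v^+)-A(x,v^-)$ and $\nu_v$ is the normal to $J_v$ pointing towards $v^+$. Subtracting this identity from the energy, we find
\begin{equation}\label{identity}
\begin{split}
\cE(v;\Sigma)-\int_\Sigma fv\,dx={}&\int_\Sigma\big[|\nabla v|^p-A_s(x,v)\,\nu\cdot\nabla v+HG(Tv)-f\,Tv\big]dx\\
&+\int_{\Sigma\cap J_v}\big[g(v^+)+g(v^-)-[A]\,\nu\cdot\nu_v\big]d\Hd.
\end{split}
\end{equation}
By \eqref{Abound}, the surface integral is at least the surface term of $R(v)$. By Young's inequality, the volume integrand is at least $W(x,v(x))$, where
$$W(x,s):=HG(Ts)-f\,Ts-(p-1)\big|A_s(x,s)/p\big|^{p'}.$$

Identity \eqref{identity} also holds for $v=u$. In this case $|u|<\mu t$ and $A_s(x,u)=\sigma$, so Young's inequality is an equality by \eqref{ode}. On the $j$-th wall we have $[A]\,\nu\cdot\nu_u=g(a_j)+g(a_{j+1})$, so the surface integrand vanishes. Hence
\begin{equation}\label{energyu}
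\cE(u;\Sigma)-\int_\Sigma fu\,dx=\int_\Sigma W(x,u(x))\,dx.
\end{equation}

\proofpart{4}{Minimization of $W$}
Fix $x$ in one of the layers, and set $\Psi(\tau)=w\,W(x,et\tau)/g(t)$. Let
$$\psi(\tau):=|\tau|^{q-1}\tau-q\tau\ \text{ for }|\tau|\le\mu,\qquad\psi(\tau):=0\ \text{ for }|\tau|\ge\mu.$$
The choice of $\mu$ makes $\psi$ continuous. By \eqref{size} and the bounds $|A_s|\le C$ and $w\le\eps t^q$, we have $\Psi=\psi+O(\eps)$ uniformly on $\R$, and also in $C^2([1/2,\mu])$. In particular $\Psi$ is convex on $[1/2,\mu]$ for small $\eps$.

The value $s=u(x)$ corresponds to $\tau=a/t=1+O(\eps)$. It is a critical point, since \eqref{ode} and \eqref{fH} give
$$\partial_sW(x,u(x))=Hg'(a)-f-z\,g''(a)\,a'=0.$$
So $a/t$ minimizes $\Psi$ on $[1/2,\mu]$. Outside this interval we have $\psi\ge\psi(1/2)>\psi(1)$, because $\psi$ decreases strictly on $[0,1]$ and is nonnegative outside $(0,\mu)$. For small $\eps$ we conclude that
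$$W(x,s)\ge W(x,u(x))+c\,\frac{t^q}w\,\chi_{\{|s|\le t/2\}}\qquad\text{for all }s\in\R.$$

Finally, $|\nabla v|^p-A_s\,\nu\cdot\nabla v\ge\frac12|\nabla v|^p-C$, and $C\le C\eps t^q/w$. Thus on $\{|v|\le t/2\}$ the volume integrand in \eqref{identity} is at least
$$W(x,u(x))+\tfrac12|\nabla v|^p+(c-C\eps)\,t^q/w,$$
and elsewhere it is at least $W(x,u(x))$. Together with \eqref{energyu}, this proves \eqref{shellineq}.
\end{proof}

\subsection{Assembling the shells}\label{sec:cell}
A sequence of nested shells brings the state down to zero. Between two shells the source vanishes, so a competitor could save volume by vanishing there. The Cheeger type condition \eqref{cheeger} below prevents this.

\begin{definition}
An open set $U\subset D$ is a \emph{cell of amplitude} $t\in(0,1]$ if there are smooth sets $V_k$, $k\ge0$, and shells $\Sigma_k$ around them, of amplitudes $t_k=\theta^kt$ and steps $w_k$, such that $\overline{V_k\cup\Sigma_k}\subset V_{k+1}$, $\bigcup_kV_k=U$, and
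\begin{equation}\label{cheeger}
|E|\le\eps t_k^q\,\per(E)\qquad\text{for all }k\ge0\text{ and }E\subset U\setminus V_{k-1}.
\end{equation}
Here $V_{-1}=\Sigma_{-1}=\emptyset$.
\end{definition}

A cell is the disjoint union of its shells and of the compact sets $K_k=\overline{V_k}\setminus(\overline{V_{k-1}}\cup\Sigma_{k-1})$. We define $u$ and $f$ on each $\Sigma_k$ by Lemma \ref{lem.shell}, and we put $u=t_k$ and $f=0$ on $K_k$. Then $u$ is continuous in $U$ away from the walls. Since $|\Sigma_k|\le Cw_k\per(V_k)$, for $1\le r<q$ we have
\begin{equation}\label{cost}
\int_U|f|^r\,dx\le C\sum_kt_k^{(q-1)r}w_k^{1-r}\per(V_k),\qquad\int_U|fu|\,dx\le C\sum_kt_k^q\,\per(V_k).
\end{equation}

\begin{proposition}\label{prop.glue}
The following holds if $\eps$ is small enough. Let $(U_i)$ be a countable family of disjoint cells, such that only finitely many amplitudes exceed any given positive number. Define $u$ and $f$ as above in each cell, and as zero outside $\Om=\bigcup_iU_i$. If $fu\in L^1$, then $f$ selects $\Om$.
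\end{proposition}

\begin{proof}
For every $\tau>0$ the set $\{|u|>\tau\}$ is relatively compact in $\Om$ and meets finitely many shells. Hence $u\in\X_D$, and $u$ is continuous at every point outside $\Om$. So $\cE(u;\R^d)$ is the sum of the energies of $u$ in the shells. This sum is finite, by \eqref{shellineq} with $v=0$. As $\{u\ne0\}=\Om$ a.e., inequality \eqref{select} is equivalent to
\begin{equation}\label{goal}
\cE(v;\R^d)-\int fv\,dx\ge\cE(u;\R^d)-\int fu\,dx+2\big|\Om\cap\{v=0\}\big|.
\end{equation}
Replacing $v$ by $\phi_m(v)$ does not increase $\cE$ and enlarges $\{v=0\}$, while $\int f\phi_m(v)\to\int fv$. We may therefore assume that $v\in\sbv\cap L^\infty$ and that $\cE(v;\R^d)<\infty$.

Fix a cell $U$. Let $R_k$ be the remainder $R(v)$ in $\Sigma_k$, with $R_{-1}=0$. Since $w_k\le\eps t_k^q$,
\begin{equation}\label{zero1}
|\Sigma_k\cap\{v=0\}|\le\eps R_k.
\end{equation}
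To obtain a similar bound in $K_k$, let $\zeta$ be equal to $1$ on $K_k$, to $1-|z|$ on the first layer of $\Sigma_k$ and on the last layer of $\Sigma_{k-1}$, and to $0$ elsewhere. This function is Lipschitz, and $|\nabla\zeta|$ equals $1/w_k$ and $1/w_{k-1}$ on those two layers. Let
$$\varphi:=\min\big\{1,(2-4|v|/t_k)_+\big\}^p,$$
so that $\varphi=1$ where $|v|\le t_k/4$ and $\varphi=0$ where $|v|\ge t_k/2$. By Young's inequality, and because $t_k\le1$,
$$t_k^q|\nabla\varphi|\le4p\,\varphi^{1/p'}|\nabla v|\le4p\big(\varphi+|\nabla v|^p\chi_{\{|v|\le t_k/2\}}\big).$$
Moreover $\varphi$ can jump only where one of the numbers $|v^\pm|$ exceeds $t_k/4$. Hence
$$t_k^q|\varphi^+-\varphi^-|\le C\sum_\pm g\big(|v^\pm|\wedge t_k\big).$$
We now apply \eqref{cheeger} to the superlevel sets of $\zeta\varphi$. The coarea formula and the last two estimates give
$$\int\zeta\varphi\,dx\le\eps t_k^q\,|D(\zeta\varphi)|(\R^d)\le4p\eps\int\zeta\varphi\,dx+C\eps\big(\cE(v;K_k)+R_{k-1}+R_k\big).$$
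For $4p\eps\le1/2$ it follows that
\begin{equation}\label{zero2}
|K_k\cap\{v=0\}|\le C\eps\big(\cE(v;K_k)+R_{k-1}+R_k\big).
\end{equation}

Let $c$ be the constant in \eqref{shellineq}. If $\eps$ is small, \eqref{zero1} and \eqref{zero2} imply
$$2|U\cap\{v=0\}|\le\sum_k\big(\cE(v;K_k)+cR_k\big).$$
Since $f=0$ and $\cE(u;K_k)=0$ on each $K_k$, summing \eqref{shellineq} over all the shells of all the cells gives \eqref{goal}.
\end{proof}

\subsection{Whitney cubes}
It remains to divide an open set into cells.

\begin{proof}[Proof of Theorem \ref{thm.open}]
We first show that $Q=(-\ell,\ell)^d$, with $\ell\le\eps$, is a cell of amplitude $t=(\ell/\eps)^{1/q}$. Put
$$b_k:=\frac{\eps t_{k+1}^q}{2d},\qquad\Delta_k:=b_k-b_{k+1},\qquad w_k:=\frac{\eps\Delta_k}{3N},\qquad Q_k:=[-\ell+2b_k,\ell-2b_k]^d.$$
Choose a smooth convex set $S_k$ with $Q_k\subset S_k\subset Q_k+B_{\Delta_k/3}$, and let $V_k=S_k+B_{b_k}$. The set $V_k$ is smooth and convex, with curvatures at most $1/b_k$. It therefore carries a shell $\Sigma_k$ of amplitude $t_k$ and step $w_k$. We have
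$$\overline{V_k\cup\Sigma_k}\subset Q_k+B_{b_k+\Delta_k}\subset Q_{k+1}+B_{b_{k+1}}\subset V_{k+1}\subset Q,$$
and the $V_k$ exhaust $Q$.

The part of a bounded set $E$ lying in a slab of thickness $2b$ has volume at most $b\,\per(E)$. The cube $Q$ lies in one slab of thickness $2\ell$. For $k\ge1$, the set $Q\setminus V_{k-1}$ is covered by $2d$ slabs of thickness $2b_{k-1}$. This proves \eqref{cheeger}.

Since $w_k=c\,t_k^q$ and $\per(V_k)\le\per(Q)$, estimate \eqref{cost} gives, for $1\le r<q$,
\begin{equation}\label{cube}
\int_Q|f|^r\,dx\le C\ell^{d-1}\sum_kt_k^{q-r}\le C\ell^{d-r/q},\qquad\int_Q|fu|\,dx\le C\ell^d.
\end{equation}

Now take a Whitney decomposition of $\Om$, and subdivide the cubes which are too large. We obtain disjoint open cubes in $\Om$, with half sides $\ell_i\le\eps$, which cover $\Om$ up to a null set and on which $\dist(\cdot,\partial\Om)\le C\ell_i$. Their amplitudes tend to zero, and $fu\in L^1$ by \eqref{cube}. Proposition \ref{prop.glue} shows that $f$ selects $\Om$. The bound on $\int|f|^r$ follows by summing \eqref{cube} over the cubes.
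\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm.L1}: integrable sources}

For $r=1$ the steps $w_k$ disappear from \eqref{cost}. We can then use arbitrarily thin shells, and no bound on the curvatures is needed.

\subsection{Approximation from inside}
The next lemma is a variant, for subsets of $\Om$, of a theorem of Chen, Li and Torres \cite[Theorem 3.1]{CLT}. Its proof follows their covering argument.

\begin{lemma}\label{lem.inner}
Let $\Om$ be a bounded open set with $\Hd(S_\Om)<\infty$, and let $E\subset\Om$ have finite perimeter. There are sets $E'\subset E$, relatively compact in $\Om$, with $|E\setminus E'|$ arbitrarily small and
$$\per(E')\le C\big(\per(E)+\Hd(S_\Om)\big).$$
\end{lemma}

\begin{proof}
We may assume that $M:=\per(E)+\Hd(S_\Om)$ is positive. Let $Z$ be the set of points of $\partial\Om$ at which $E$ has density $0$ or $1/2$. By Federer's theorem, $E$ has density $1$ at $\Hd$-a.e.\ point of $\partial\Om\setminus Z$. Such points belong to $S_\Om$, so $\Hd(\partial\Om\setminus Z)\le\Hd(S_\Om)$.

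Fix $\rho_0>0$. Each point of $Z$ is the center of a ball $B$ of radius $\rho<\rho_0$ with $|E\cap B|\le\frac34|B|$. The relative isoperimetric inequality gives $|E\cap B|\le C\rho\,\per(E;B)$. The trace inequality in $B$ then gives $\per(E\cap B)\le C\,\per(E;B)$. By the Besicovitch theorem, countably many of these balls, say $B_i$, cover $Z$ with bounded overlap. We also cover $\partial\Om\setminus Z$ by open balls $B_j'$ of radii less than $\rho_0$, with $\sum_j\per(B_j')\le CM$.

Finitely many of the balls $B_i,B_j'$ cover the compact set $\partial\Om$. Let $E'$ be obtained by removing them from $E$. Then $E'$ is relatively compact in $\Om$, $|E\setminus E'|\le C\rho_0M$, and
\[\per(E')\le\per(E)+\sum_i\per(E\cap B_i)+\sum_j\per(B_j')\le CM.\qedhere\]
\end{proof}

\begin{lemma}\label{lem.split}
Let $O\subset D$ be a smooth set and let $0<t\le1$. Up to a null set, $O$ is the union of at most two disjoint cells of amplitude $t$, whose source satisfies
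$$\int_O|f|\,dx\le C\Big(t^{q-1}\per(O)+\frac{|O|}t\Big).$$
\end{lemma}

\begin{proof}
First let $U$ be a smooth set such that
\begin{equation}\label{thin}
|E|\le\eps t^q\,\per(E)\qquad\text{for all }E\subset U.
\end{equation}
Put $V_k=\{x\in U:\dist(x,\partial U)>b_k\}$, where $b_k$ decreases strictly to $0$. If the $b_k$ are small enough, the $V_k$ are smooth, $\per(V_k)\le2\per(U)$, and \eqref{cheeger} holds for $k\ge1$ by the isoperimetric inequality. With sufficiently small steps, $U$ becomes a cell of amplitude $t$. By \eqref{cost}, $\int_U|f|\le Ct^{q-1}\per(U)$.

It remains to split $O$ into two smooth sets which satisfy \eqref{thin} and have total perimeter at most $C(\per(O)+t^{-q}|O|)$. Let $\lambda>0$, and let $Y$ be a translate of the union of the slabs $\{2j\lambda<x_1<(2j+1)\lambda\}$, $j\in\mathbb Z$. By Fubini's theorem we can choose it so that $\Hd(O\cap\partial Y)\le|O|/\lambda$. The open set $O\cap Y$ has no slits. Lemma \ref{lem.inner}, followed by mollification and Sard's theorem, gives a smooth set $U'$, possibly empty, relatively compact in $O\cap Y$ and such that
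$$|(O\cap Y)\setminus U'|\le\lambda^d,\qquad\per(U')\le C\big(\per(O)+|O|/\lambda\big).$$
The set $U''=O\setminus\overline{U'}$ is smooth, with perimeter $\per(O)+\per(U')$.

The set $Y$ fills exactly half of each cube of a coordinate grid of side $2\lambda$. Hence each of $U'$ and $U''$ fills at most three quarters of every such cube. The relative isoperimetric inequality in these cubes gives $|E|\le C\lambda\,\per(E)$ whenever $E\subset U'$ or $E\subset U''$. We conclude by taking $\lambda=\eps t^q/C$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{thm.L1}]
\proofpart{1}{Open sets}
Necessity in (i) is Theorem \ref{thm.nec}. Conversely, let $\Om\ne\emptyset$ and assume that $M:=\pin_{1/q}(\Om)+\Hd(S_\Om)$ is finite. Take the sets $F_k$ of Lemma \ref{lem.F}, and note that $M>0$ by \eqref{Fk}. We apply Lemma \ref{lem.inner} to $F_k$ and mollify $2\chi_{F_k'}$. This gives nonnegative functions $\varphi_k\in C_c^\infty(\Om)$ with
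$$\big|F_k\setminus\{\varphi_k\ge1\}\big|\le4^{-k}M,\qquad\int|\nabla\varphi_k|\,dx\le C\big(\per(F_k)+M\big).$$
Let $\Phi_k=(2-2^{-k})(\varphi_0+\dots+\varphi_k)$. By \eqref{Fk},
$$\sum_k2^{-k(q-1)}\int|\nabla\Phi_k|\,dx\le C\sum_j2^{-j(q-1)}\int|\nabla\varphi_j|\,dx\le CM.$$
For $0<\tau<1$ the set $O_k=\{\Phi_k>\tau\}$ contains $\{\varphi_k\ge1\}$. Also $\overline{O_k}\subset O_{k+1}$, because the factors $2-2^{-k}$ increase strictly. By the coarea formula and Sard's theorem, we can choose $\tau$ so that all the $O_k$ are smooth and, with $O_{-1}=\emptyset$,
\begin{equation}\label{Ok}
\sum_{k\ge0}\Big(2^{-k(q-1)}\per(O_k)+2^k|\Om\setminus O_{k-1}|\Big)\le CM.
\end{equation}
The smooth sets $O_k\setminus\overline{O_{k-1}}$ are disjoint and cover $\Om$ up to a null set. We divide the $k$-th one into cells of amplitude $2^{-k}$ by Lemma \ref{lem.split}. By \eqref{Ok}, the resulting source satisfies $\|f\|_{L^1}\le CM$. Since $|u|\le2$, Proposition \ref{prop.glue} applies, and $f$ selects $\Om$.

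\proofpart{2}{Measurable sets}
Let $\Om_m$ and $f_m$ be as in (ii). By Theorem \ref{thm.nec} and Lemma \ref{lem.F}, there are sets $F_k^m\subset\Om_m$ for which the sums in \eqref{Fk} are bounded uniformly in $m$. By compactness, along a subsequence $F_k^m$ converges in measure to a set $F_k\subset\Om$ for every $k$. By lower semicontinuity and Fatou's lemma, the sum in \eqref{Fk} is finite for these sets. Hence $\pin_{1/q}(\Om)<\infty$.

Conversely, let $(E_i)$ be a family as in \eqref{pin}, with $|E_i|>0$ and finite sum. The Lipschitz set $D$ has no slits. So Lemma \ref{lem.inner} approximates $E_i$ by sets $E_i'$, relatively compact in $D$, with $\per(E_i')\le C\per(E_i)$. Fix $m$ and a fine cubic grid. For $i\le m$ let $\tilde E_i$ be the union of the closed cubes which are more than half filled by $E_i'$. The relative isoperimetric inequality in pairs of adjacent cubes gives $\per(\tilde E_i)\le C\per(E_i)$. By refining both approximations we can arrange that $\tilde E_i\subset D$ and $|\tilde E_i\triangle E_i|\le|E_i|/m^2$.

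Let $\Om_m$ be the interior of $\bigcup_{i\le m}\tilde E_i$. These sets have no slits, converge to $\Om$ in measure, and have uniformly bounded inner $(1/q)$-perimeters. Part 1 provides the sources $f_m$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Further comments and open problems}\label{sec:open}

By \eqref{B}, the integrable sources constructed above are divergences of bounded fields. They therefore belong to the class $L^1\cap W^{-1,p'}$ considered in \cite{BS,BM}.

Our results also describe the unrelaxed problem. In Proposition \ref{prop.glue} the walls divide the cells into smooth sets. Keeping finitely many of these and shrinking them slightly, we see that the infimum of $\cJ_f$ over Lipschitz sets is at most $\cF_f(u)$. On the other hand, \eqref{select} gives $\cJ_f(\Om')\ge\cF_f(u)+|\Om\triangle\Om'|$ for every Lipschitz $\Om'\subset D$. So every minimizing sequence of Lipschitz sets converges to $\Om$ in measure.

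The following cases of the Problem are not settled here.

\medskip
{\bf Question 1.} Is every measurable set with $\pin_{1/q}(\Om)<\infty$ optimal for an integrable source? Theorem \ref{thm.L1}(ii) gives this only in the limit. Our shells need open subsets of $\Om$, and the sources $f_m$ need not be equi-integrable.

\medskip
{\bf Question 2.} What is the exact condition for $1<r<q$ when \eqref{thick} fails? Theorems \ref{thm.nec} and \ref{thm.open} place it between the finiteness of $\pin_{r/q}(\Om)$ and the integrability of $\dist(\cdot,\partial\Om)^{-r/q}$. The range $r\ge q$, where the series in \eqref{cube} diverges, is not treated in this paper.

\medskip
{\bf Question 3.} Which sets are optimal for a nonnegative source? Theorem \ref{thm.nec} still applies, but our construction relies on the change of sign across each wall.

\end{document}
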